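# When Can Larger Datasets Be Repeated More? An Exact Law for Multi-Epoch Scaling under Optimal Learning-Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective reuse rate $E(K,N)$ counts how many fresh datasets of size $N$ one-pass SGD needs in order to match $K$ epochs on a single one. Yan et al. (2025) showed that, with a constant learning rate, it saturates at a level that grows with $N$. They left open the effect of learning-rate decay and the case of general data without strong convexity. We determine the risk of reshuffled SGD in noisy linear regression under the *best of all schedules*, up to a factor $1+o(1)$ and uniformly in $K$. The answer is geometric: one pass pays for the squared length of a curve defined by the Hessian, infinitely many passes pay for its squared chord, and $K$ passes solve a partition problem on the curve. Three behaviors follow. (1) For strongly convex problems, and for spectra $j^{-a}$ with easy targets, $E(K,N)$ has a limit independent of $N$. In the latter case unlimited repetition is worth exactly $(a-1)/(2^{1-1/a}-1)$ datasets. (2) For exponential spectra it saturates at $\Theta(\log N)$. (3) For hard power-law targets it saturates at a power of $N$, and we give the whole crossover in closed form.

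## 1 Introduction

When training data are scarce, models are trained for several epochs, and one would like to know what those epochs are worth. Two different answers have been proposed. Muennighoff et al. (2023) fitted a law in which the value of $K$ epochs depends on $K$ alone. Yan et al. (2025) formalized this value as the effective reuse rate $E(K,N)$ and argued that larger datasets can be repeated more. They proved that $E(K,N)$ saturates at $\Theta(\log N)$ in strongly convex linear regression, and at a power of $N$ in a noiseless model with one-hot inputs.

Both of their theorems use a constant learning rate. Repetition is therefore credited with noise reduction that learning-rate decay could also supply. Yan et al. point this out, and ask how $E(K,N)$ saturates and how it depends on $N$ under decay. They also ask for a theory without strong convexity that goes beyond one-hot inputs, whose updates commute.

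We study the following question: *what are $K$ epochs worth when both runs may choose every step size optimally?* Rates of convergence cannot answer it, because the difference between $E(4,N)=1$ and $E(4,N)=4$ is a constant factor in the risk. We need a lower bound with the exact constant, valid for every schedule and every number of epochs.

**Our Contributions.**

1. In Section 4, we prove an *arc–chord law* for the optimal risk (Theorem 4.1). It is uniform in $K$. It covers all strongly convex problems with bounded inputs in dimension at least two, and a broad class of infinite-dimensional problems with non-commuting updates.

2. In Sections 4 and 5, we derive $E(K,N)$. Its saturation level is shown below, where $\kappa$ is the condition number and $s$ is the source exponent of the target.

| Problem | Saturation level of $E(K,N)$ |
|---|---|
| Strongly convex | a constant, at most $1+e^{-1}\log\kappa$ |
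| Spectrum $j^{-a}$, $s>1-1/a$ | $(a-1)/(2^{1-1/a}-1)$ |
| Exponential spectrum, $s>1$ | $\Theta(\log N)$ |
| Spectrum $j^{-a}$, $s<1-1/a$ | $\Theta(N^{1/(s+1/a)-1})$ |

3. Technically, we show that the mean of a reshuffled matrix product follows population gradient descent, even with steps of order one and arbitrarily many epochs (Lemma B.1). The proof deletes a few steps at random to weaken the dependence within each epoch.

## 2 Related Work

**Data Reuse.** Chai and Xiong (2026) measure the value of repeated tokens in language models. Pillaud-Vivien et al. (2018) identified the division into easy and hard problems, and showed that multi-pass averaged SGD attains optimal rates on hard ones. Lin et al. (2025) obtained scaling exponents under data reuse. These two analyses sample with replacement and hold up to constant or logarithmic factors. Yang et al. (2026) give a mean-field theory for a fixed data order. De Sa et al. (2026) compute exact constants for several data orders with constant steps on noiseless isotropic data. None of these works optimizes over schedules.

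**Optimal Schedules for One Pass.** Ge et al. (2019) showed that step decay comes within a logarithmic factor of the statistical rate. Pan et al. (2022) bounded the variance by a constant times $(\sum_i\sqrt{s_i})^2/N$, where $s_i$ counts the eigenvalues in the $i$-th dyadic range. That sum is a dyadic version of our arc length, and the order $\log\kappa$ in Theorem 4.2 is anticipated by their bound.

Li et al. (2026) optimize a functional that describes the one-pass risk up to constants. They find power decay for easy targets and a long stable phase for hard ones. Our schedules extend these two shapes to many epochs. Colomban et al. (2026) compute exact one-pass asymptotics for particular schedules with discrete features.

**Comparison with Yan et al. (2025).** Their strongly convex theorem assumes $K=O(N^{0.1})$ and a constant step. Within a class of polynomially decaying schedules, they also show $E(\infty,N)=\Omega(\kappa)$. Theorem 4.2 shows that both the $\log N$ and the $\kappa$ come from restricting the schedule. Section 5 identifies problems for which their conclusion survives full tuning.

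## 3 Preliminaries

**Notations.** We write $v[j]$ for a coordinate, $\mathbf e_j$ for a basis vector, and $\|v\|_A^2=\langle v,Av\rangle$. Constants $c,C>0$ may change from line to line. They depend on the regression problem, but never on $N$, $K$ or the schedule. We write $\asymp$ for equality up to constants and $\sim$ for a ratio tending to one.

**Linear Regression Problem.** Inputs $x$ lie in $\mathbb R^d$ or $\ell^2$ and are scaled so that $\|x\|\le1$. Their second moment is $H=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$, with positive nonincreasing $\lambda_j$. Labels are $y=\langle w^*,x\rangle+\xi$, where $\xi$ is independent noise with mean zero and variance $\sigma^2>0$. We put $\beta_j=\lambda_j\mathbb E\,w^*[j]^2$.

**Multi-Epoch SGD Training Algorithm.** We draw $N$ independent samples and visit them in a fresh uniformly random order in each of $K$ epochs. Let $T=KN$, and let $i_t$ be the index used at step $t$. A *schedule* is any deterministic $\eta\in[0,1]^T$. The bound $1$ is the stability constraint of Yan et al. in our scaling. Starting from $w_0=0$,
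$$w_t=w_{t-1}+\eta_t\big(y_{i_t}-\langle x_{i_t},w_{t-1}\rangle\big)x_{i_t}.$$
The expected excess risk is $\mathcal R(\eta)=\frac12\mathbb E\|w_T-w^*\|_H^2$, and $\mathcal R^*(K,N)=\inf_\eta\mathcal R(\eta)$.

**Definition 3.1 (Effective Reuse Rate).** $E(K,N)=\frac1N\min\{N':\mathcal R^*(1,N')\le\mathcal R^*(K,N)\}$.

**Definition 3.2 (Arc–Chord Functional).** Consider the curve $g(u)=(e^{-\lambda_ju})_j$, with speed $q(u)=\|g'(u)\|$. Let
$$\mathrm{arc}(u,v)=\int_u^vq,\qquad \mathrm{ch}(u,v)=\|g(u)-g(v)\|,$$
and define
$$G_K(\tau)=\mathrm{ch}(0,\tau)^2+\min_{0=v_0\le\dots\le v_K=\tau}\ \sum_{k=1}^K\Big[\mathrm{arc}(v_{k-1},v_k)^2-\mathrm{ch}(v_{k-1},v_k)^2\Big].\tag{1}$$

Thus $G_1$ is the squared arc length, and $G_\infty=\lim_KG_K$ is the squared chord. The bias of gradient flow at time $\tau$ is $B(\tau)=\sum_j\beta_je^{-2\lambda_j\tau}$.

## 4 Multi-Epoch Scaling under Optimal Schedules

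### 4.1 Main Results

We work under either of two assumptions.

**Assumption 4.1 (Strong Convexity).** We have $2\le d<\infty$, and $w^*\ne0$ is fixed. Here we set $M=1/\lambda_d$, so that $x[j]^2\le M\lambda_j$.

**Assumption 4.2 (Decaying Spectrum).** The dimension is infinite, and the following hold.

1. Almost surely $x[j]^2\le M\lambda_j$ for all $j$, and inputs are scaled so that $M\operatorname{tr}H\le1$.
2. The target is random, independent of the inputs and noise, and $\mathbb E\,w^*[j]w^*[l]=0$ for $j\ne l$.
3. As $u\to\infty$,
$$n(u):=\#\{j:\lambda_j\ge1/u\}\asymp u^\alpha\log^\rho u,\qquad\sum_{\lambda_j\le1/u}\beta_j\asymp u^{-s},$$
where $0\le\alpha<1$, $\rho\ge0$, $\alpha+\rho>0$, $s>0$ and $s+\alpha\ne1$.

The first condition holds for Fourier features and for random-sign features. The coordinates need not be independent, and $w^*$ need not lie in $\ell^2$. We call a problem *hard* if Assumption 4.2 holds with $s+\alpha<1$, and *easy* in the remaining cases of the two assumptions.

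**Theorem 4.1 (Arc–Chord Law).** Under Assumption 4.1 or 4.2, as $N\to\infty$ and uniformly over all $K\ge1$,
$$2\mathcal R^*(K,N)\sim F(K,N):=\min_{0\le\tau\le KN}\Big\{B(\tau)+\frac{\sigma^2}{N}G_K(\tau)\Big\}.$$

We first apply the law to the strongly convex case.

**Theorem 4.2.** Under Assumption 4.1, uniformly in $K$,
$$E(K,N)\to\mathcal E(K):=\frac{G_1(\infty)}{G_K(\infty)}.$$
The limit satisfies
$$\Big(\frac1K+\frac1{\mathcal E(\infty)}\Big)^{-1}\le\mathcal E(K)\le\mathcal E(\infty),\qquad\mathcal E(K)<K\quad\text{for }K\ge2.\tag{2}$$
With $\kappa=\lambda_1/\lambda_d$, the saturation level is
$$\mathcal E(\infty)=\frac1d\Big(\int_0^\infty\sqrt{\operatorname{tr}(H^2e^{-2uH})}\,du\Big)^2\le1+\frac{\log\kappa}{e},$$
and the order $\log\kappa$ is attained by some spectra. If $\kappa>1$, then $\mathcal E(\infty)-\mathcal E(K)\asymp K^{-3}$.

**Dataset Size Drops Out.** Here the value of repetition is asymptotically a function of $K$ alone, as Muennighoff et al. assumed. However, it approaches its ceiling polynomially, whereas their formula does so exponentially. Moreover, even the second epoch is worth strictly less than fresh data, however large the dataset is.

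### 4.2 Proof Sketch

**Step 1: A Schedule Is a Walk along the Curve.** Let $u_t$ be the sum of the step sizes after step $t$. To first order, the label used at step $t$ influences the output through the increment $g(u_t)-g(u_{t-1})$. Each sample receives one random increment from every epoch. The mean of their sum produces the chord term in (1). The variance contributed by one epoch is smallest when its increments have equal lengths, and it then produces arc squared minus chord squared.

**Step 2: The Mean Dynamics.** Sampling without replacement is difficult near the end of an epoch, where the next sample is almost determined. Deleting each step with a small probability barely changes a product of SGD updates. It also leaves many samples unused in every epoch, and their covariance concentrates.

**Step 3: A Lower Bound for Every Schedule.** We project the true influence of a sample onto its $K$ visiting times. This bounds the variance from below by the expression of Step 1, evaluated on the true mean dynamics. By Step 2 those dynamics stay close to $g$, and a path that stays close to $g$ cannot be much shorter than $g$.

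**Step 4: Matching Schedules.** For easy problems we move at constant speed within each epoch. For hard problems we use the largest step and finish with a short decay. The iterates then fluctuate at order one for most of training, and we show that these fluctuations average out.

Appendices B and C give the full proof.

## 5 Solvable Cases with Decaying Spectra

### 5.1 Results on Power-Law Spectrum

**Assumption 5.1 (Power-Law Spectrum).** Assumption 4.2 holds with $\lambda_j\sim c\,j^{-a}$ and $\beta_j\sim c'j^{-1-as}$, where $a>1$ and $\alpha=1/a$.

In this case there are constants $B_0,\phi_0>0$ with $B(u)\sim B_0u^{-s}$ and $\phi(u):=\sum_j(1-e^{-\lambda_ju})\sim\phi_0u^\alpha$. Let $\bar G_K$ be the right side of (1) with $\tau=1$ and
$$\mathrm{arc}(u,v)^2=(a-1)(v^{\alpha/2}-u^{\alpha/2})^2,\qquad\mathrm{ch}(u,v)^2=2^{1-\alpha}(u+v)^\alpha-u^\alpha-v^\alpha.\tag{3}$$

**Theorem 5.1 (Multi-Epoch Scaling under Power-Law Spectrum).** Under Assumption 5.1, the following hold uniformly in $K$.

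1. If $s>1-1/a$, then $E(K,N)\to\mathcal E(K):=(a-1)/\bar G_K$. This limit satisfies (2), and
$$\mathcal E(\infty)=\frac{a-1}{2^{1-1/a}-1}.$$
2. If $s<1-1/a$, put
$$K_N=\frac1N\Big(\frac{asB_0N}{\sigma^2\phi_0(2-2^\alpha)}\Big)^{1/(s+\alpha)},\qquad k=\min\{K,K_N\}.$$
Then
$$E(K,N)\sim k\Big(1+as\,(k/K_N)^{s+\alpha}\Big)^{-1/s}.$$

**The Target Decides Whether Size Matters.** For easy targets, the limit depends only on $K$ and $a$. It depends on neither the target nor the noise level. For $a=2$, unlimited repetition is worth $1+\sqrt2$ datasets.

For hard targets, $E(K,N)\sim K$ exactly when $K=o(K_N)$, and $K_N$ grows polynomially in $N$. Within this model, repeated data are therefore as good as fresh data only when the number of steps, rather than label noise, limits one-pass training.

### 5.2 Results on Exponential Spectrum

**Theorem 5.2 (Multi-Epoch Scaling under Exponential Spectrum).** Suppose Assumption 4.2 holds with $\lambda_j\asymp e^{-bj}$ for some $b>0$, and $s>1$. Then, uniformly in $K$,
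$$E(K,N)\asymp\min\{K,\log N\}.$$

Logarithmic growth, which Yan et al. observed in language models even with decay, is thus compatible with optimal tuning. Here it arises because a larger dataset brings more time scales of the Hessian into play.

## 6 Conclusion

We determined the effective reuse rate under optimal schedules and found that its ceiling can be constant, logarithmic or polynomial in the dataset size. Several cases remain open. (i) We exclude the critical line $s+\alpha=1$, noiseless labels, and fixed targets in infinite dimension. (ii) We study the last iterate of plain SGD with bounded, data-independent steps. Averaging, momentum and preconditioning define different reuse rates. (iii) Our proofs use linearity in the labels, so models with feature learning will need new ideas.

## References

- Y. Chai and H. Xiong. What is a repeated token worth? The scaling geometry of multi-epoch pretraining. arXiv:2610.05591, 2026.
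- N. Colomban, F. Bach and F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.
- C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis. arXiv:2609.36271, 2026.
- R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing, 1996.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu. Optimal learning rate schedules under functional scaling laws. COLT, 2026. arXiv:2602.06797.
- L. Lin, J. Wu and P. Bartlett. Improved scaling laws in linear regression via data reuse. 2025.
- N. Muennighoff et al. Scaling data-constrained language models. NeurIPS, 2023.
- R. Pan, H. Ye and T. Zhang. Eigencurve. ICLR, 2022. arXiv:2110.14109.
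- L. Pillaud-Vivien, A. Rudi and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.
- J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
- T. Yan, H. Wen, B. Li, K. Luo, W. Chen and K. Lyu. Larger datasets can be repeated more. arXiv:2511.13421, 2025.
- Z. Yang, Y. Miao and B. Bordelon. A scaling theory of multi-epoch pretraining. arXiv:2611.03590, 2026.

## A Additional Notations

Throughout, $N$ is large and $K$ is an arbitrary function of $N$. This gives uniformity in $K$. We write
$$z_t=x_{i_t},\quad X_t=z_tz_t^\top,\quad u_t=\sum_{r>t}\eta_r,\quad\tau=u_0,\quad D(u)=\sum_j\min\{1,\lambda_ju\}.$$
The random and population propagators are
$$\Phi_{t,r}=(I-\eta_tX_t)\cdots(I-\eta_{r+1}X_{r+1}),\qquad P_{t,r}=\prod_{r<l\le t}(I-\eta_lH).$$
Let $\gamma_t$ and $p_t$ be the diagonals of $\mathbb E\Phi_{T,t}$ and $P_{T,t}$. A superscript $S$ restricts a vector, or a quantity from Definition 3.2, to the coordinates in $S$.

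For a sequence of vectors $f$, put $\dot f_t=f_t-f_{t-1}$ and $\Delta_kf=f_{kN}-f_{(k-1)N}$. Define
$$\begin{aligned}\mathcal V(f)&=\sum_t\|\dot f_t\|^2+\frac1N\sum_{k\ne l}\langle\Delta_kf,\Delta_lf\rangle\\&=\frac{\|f_T-f_0\|^2}N+\sum_k\sum_{t\in\text{epoch }k}\Big\|\dot f_t-\frac{\Delta_kf}N\Big\|^2.\end{aligned}\tag{4}$$

For random vectors, $[\![v]\!]_A=(\mathbb E\|v\|_A^2)^{1/2}$. Under Assumption 4.2 we fix $\alpha'\in(\alpha,1)$, with $\alpha'<1-s$ for hard problems. Elementary estimates are collected in Appendix E.

## B Proof of Theorem 4.1: Lower Bound

We have $w_T=\sum_iy_iv_i$ with $v_i=\sum_{t:i_t=i}\eta_t\Phi_{T,t}x_i$. Since $\eta_t\Phi_{T,t}X_t=\Phi_{T,t}-\Phi_{T,t-1}$, also $\sum_iv_ix_i^\top=I-\Phi_{T,0}$. Hence
$$2\mathcal R=\mathrm{Bias}+\sigma^2\mathrm{Var},\qquad\mathrm{Bias}=\mathbb E\|\Phi_{T,0}w^*\|_H^2,\qquad\mathrm{Var}=\sum_i\mathbb E\|v_i\|_H^2.$$

### B.1 Step I: The Mean Dynamics

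**Lemma B.1.** Fix $c\in(0,1)$. If $\bar\tau\ge\max\{2,u_t\}$ and $D(\bar\tau)\le N^{1-c}$, then for all $j$,
$$\|(\mathbb E\Phi_{T,t}-P_{T,t})\mathbf e_j\|\le CN^{-c/4}.$$

*Proof.* By setting earlier steps to zero, we may take $t=0$. Let $\epsilon=N^{-c/2}$. Draw independent marks $\chi_t\in\{0,1\}$ with $\Pr(\chi_t=0)=\epsilon$. A tilde refers to the schedule $\tilde\eta_t=\chi_t\eta_t$. Fix a unit vector $e$, and put $h_t=\Phi_{T,t}^\top e$ and $\tilde h_t=\tilde\Phi_{T,t}^\top e$.

*Deletion changes little.* Run backwards in time, the difference $h_t-\tilde h_t$ is an SGD iterate with labels $-(1-\chi_t)\langle z_t,\tilde h_t\rangle$. The mark $\chi_t$ is independent of $(z_t,\tilde h_t)$. Two applications of Lemma E.2 give
$$\mathbb E\|h_0-\tilde h_0\|^2\le\mathbb E\sum_t(1-\chi_t)\eta_t\langle z_t,\tilde h_t\rangle^2=\frac\epsilon{1-\epsilon}\,\mathbb E\sum_t\tilde\eta_t\langle z_t,\tilde h_t\rangle^2\le2\epsilon.$$
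Also $\mathbb E\tilde P_{T,0}=\prod_t(I-(1-\epsilon)\eta_tH)$, which is within $2\epsilon$ of $P_{T,0}$ by telescoping.

*The remaining steps are nearly unbiased.* Let $I_t$ be the set of indices not used by a retained later step of the same epoch. Let $H_t$ be the average of $x_ix_i^\top$ over $I_t$. Condition on the dataset, the marks, and the indices at retained steps after $t$. Then $\tilde h_t$ is fixed and $i_t$ is uniform on $I_t$.

Put $k_t=\prod_{r<t}(1-\tilde\eta_r\lambda_j)$. Unrolling the recursion for $\tilde h_t[j]$ yields
$$\mathbb E\langle e,(\tilde\Phi_{T,0}-\tilde P_{T,0})\mathbf e_j\rangle=-\mathbb E\sum_t\tilde\eta_tk_t\langle\tilde h_t,(H_t-H)\mathbf e_j\rangle.\tag{5}$$
We also have $\sum_t\tilde\eta_t\lambda_jk_t\le1$ by telescoping, and $\mathbb E\sum_t\tilde\eta_t\|\tilde h_t\|_{H_t}^2\le1$ by Lemma E.2.

Let $A=H+I/\bar\tau$. Call $t$ good if $|I_t|\ge\epsilon N/2$ and $A\preceq2(H_t+I/\bar\tau)$. The set $I_t$ is independent of the dataset, and its size dominates a $\mathrm{Bin}(N,\epsilon)$ variable. By Lemma E.4, each $t$ is bad with probability at most some $\pi=N^{-\omega(1)}$.

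Given the marks and the order, $\mathbb E\|(H_t-H)\mathbf e_j\|_{A^{-1}}^2\le M\lambda_jD(\bar\tau)/|I_t|$. By Cauchy–Schwarz, the good terms of (5) contribute at most
$$\Big(2\,\mathbb E\sum_t\tilde\eta_t\big(\|\tilde h_t\|_{H_t}^2+1/\bar\tau\big)\Big)^{1/2}\Big(\frac{2MD(\bar\tau)}{\epsilon N}\Big)^{1/2}\le CN^{-c/4}.$$
For bad terms we use $|\langle\tilde h_t,(H_t-H)\mathbf e_j\rangle|\le\sqrt{M\lambda_j}\|\tilde h_t\|_{H_t}+\lambda_j$. Badness involves only marks after $t$, so it is independent of $\tilde\eta_tk_t$. These terms therefore contribute at most $\sqrt{M\pi}+\pi$. ∎

### B.2 Step II: Projection onto Visiting Times

For epoch $k$, put $r_k=(k-1)N$ and
$$\bar v_i^k=\mathbb E\Big[\sum_{r\le r_k,\ i_r=i}\eta_r\Phi_{r_k,r}x_i\ \Big|\ x_1,\dots,x_N\Big],\qquad W_k=\sum_i\mathbb E\|\bar v_i^k\|^2.$$

**Lemma B.2.** For every schedule and every finite set $S$, we have $\mathrm{Var}\ge\|\gamma_T^S-\gamma_0^S\|^2/N$ and
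$$\sqrt{\mathrm{Var}}\ge\sqrt{\mathcal V(\gamma^S)}-\Big(\frac M{N-1}\sum_{j\in S}\lambda_j\sum_kW_k\Big)^{1/2}.\tag{6}$$
Moreover $W_k\le4M\tau D(\tau)/N$. Under Assumption 4.1, also $W_k\le CK^2/N$.

*Proof.* Fix $j$, and let
$$f_i=v_i[j]\,x_i[j]=\sum_{t:i_t=i}(\Phi_{T,t}-\Phi_{T,t-1})_{jj}.$$
The times $t_1,\dots,t_K$ at which sample $1$ is visited are independent of each other and of the inputs. Conditional Cauchy–Schwarz, followed by the Hájek projection, gives
$$\lambda_j\mathbb E\,v_1[j]^2\ge\mathbb E\big[\mathbb E[f_1\mid t_1,\dots,t_K]^2\big]\ge(\mathbb Ef_1)^2+\sum_k\operatorname{var}\big(\mathbb E[f_1\mid t_k]\big).\tag{7}$$
By symmetry $\mathbb Ef_1=(\gamma_T[j]-\gamma_0[j])/N$, which proves the first claim.

For $t$ in epoch $k$, symmetry also gives $\mathbb E[f_1\mid t_k=t]=\mathbb Ef_{i_t}$. This expectation has three parts.

- Step $t$ contributes $\dot\gamma_t[j]$.
- Later epochs contribute a quantity independent of $t$, since their increments do not involve the $k$-th permutation.
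- Earlier epochs contribute $\epsilon_t=\mathbb E\langle\Phi_{T,r_k}^\top\mathbf e_j,\ x_{i_t}[j]\bar v_{i_t}^k\rangle$.

Take coefficients $c_t$ on epoch $k$ with $\sum c_t=0$ and $\sum c_t^2=1$. For fixed vectors $b_i$, a uniform permutation satisfies $\mathbb E\|\sum_tc_tb_{i_t}\|^2\le\sum_i\|b_i\|^2/(N-1)$. Since $\|\Phi_{T,r_k}\|\le1$, we obtain
$$\Big(\sum_tc_t\epsilon_t\Big)^2\le\frac{M\lambda_jW_k}{N-1}.$$
This bounds the squared norm of the centered vector $(\epsilon_t)$. Multiply (7) by $N$ and sum over $j\in S$. The triangle inequality and the second form of (4) give (6).

Finally, $\bar v_i^k=\frac1N\sum_{r\le r_k}\eta_r\mathbb E[\Phi_{r_k,r}z_r\mid i_r=i,x_1,\dots,x_N]$. Cauchy–Schwarz and Lemma E.2 give
$$W_k\le\frac\tau N\,\mathbb E\sum_{r\le r_k}\eta_r\|\Phi_{r_k,r}z_r\|^2\le\frac{4M\tau D(\tau)}N.$$
Under Assumption 4.1, condition on the order. Some epoch carries at least a $1/K$ fraction of the step mass in $(r,r_k]$. Its factors are independent and satisfy $\mathbb E(I-\eta X)^2\preceq(1-\eta\lambda_d)I$. Hence $\mathbb E\|\Phi_{r_k,r}\|^2\le d\,e^{-\lambda_d(u_r-u_{r_k})/K}$. Minkowski's inequality then gives $[\![\bar v_i^k]\!]_I\le CK/N$. ∎

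### B.3 Step III: Total Step Mass and Bias

It suffices to consider schedules with $2\mathcal R\le F$. By Lemma E.1, $F\le N^{-c_0}$.

**The mass is not too large.** We claim that $D(\tau)\le N^{1-c_0/2}$. This is trivial under Assumption 4.1. If it fails under Assumption 4.2, choose $\bar\tau<\tau$ with $D(\bar\tau)=N^{1-c_0/2}$.

For each $j$ with $\lambda_j\ge2/\bar\tau$, choose $t$ with $1\le\lambda_ju_t\le2$, and let $h_r=\Phi_{T,r}^\top\mathbf e_j$. Lemma B.1 gives
$$0.6\le1-\gamma_t[j]=\mathbb E\sum_{r>t}\eta_r\langle h_r,z_r\rangle z_r[j]\le\Big(2\,\mathbb E\sum_r\eta_r\langle h_r,z_r\rangle^2\Big)^{1/2}.$$
By Lemma E.2, $\gamma_0[j]^2\le\mathbb E\|h_0\|^2\le0.82$. Lemma B.2 now gives $\mathrm{Var}\ge c\,n(\bar\tau/2)/N\ge cN^{-c_0/2}$, a contradiction.

Lemma B.1 therefore applies to the whole run:
$$\|(\mathbb E\Phi_{T,t}-P_{T,t})\mathbf e_j\|\le N^{-c}\quad\text{for all }t,j.\tag{8}$$

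**Bias under Assumption 4.1.** Jensen's inequality and (8) give $P_{T,0}w^*\to0$. Since $d\ge2$ and $\operatorname{tr}H\le1$, we have $\lambda_1<1$, so $p_0[j]\ge e^{-C\tau}$. Thus $\tau\to\infty$, and $F\sim\sigma^2G_K(\tau)/N$ by Lemma E.1.

**Bias under Assumption 4.2.** Orthogonality of the target coordinates gives $\mathrm{Bias}\ge\sum_j\beta_j\gamma_0[j]^2$. Coordinates with $\lambda_j\le1/(2+2\tau)$ have $\gamma_0[j]\ge1/3$. Hence $(1+\tau)^{-s}\le CF$, and so $\tau\ge N^c$.

On coordinates with $\lambda_j\le(\log N)/\tau$, (8) and Lemma E.3 give $|\gamma_0[j]-e^{-\lambda_j\tau}|\le N^{-c}$. Their $\beta_j$ sum to at most $CB(\tau)\log^sN$. The other coordinates contribute at most $B(\tau/2)/N$ to $B(\tau)$. It follows that $\mathrm{Bias}\ge(1-o(1))B(\tau)$.

In both cases, since $\tau\le KN$, it remains to prove
$$N\,\mathrm{Var}\ge(1-o(1))G_K(\tau).\tag{9}$$

### B.4 Step IV: Comparing Lengths

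Write $D=D(\tau)$, and recall from Lemma E.1 that $G_K(\tau)\ge cD$. Let $\epsilon=\exp(-(\log\log N)^2)$. Under Assumption 4.1, let $S$ contain all coordinates. Under Assumption 4.2, let
$$S=\{j:1/(\tau\log N)\le\lambda_j\le\epsilon\}.$$
Then $|S|\le D\log N$. Each coordinate of $g$ has length at most one, so in the second case the omitted coordinates satisfy
$$\mathrm{arc}^{S^c}(0,\tau)\le n(1/\epsilon)+\tau\Big(\sum_{\lambda_j<1/(\tau\log N)}\lambda_j^2\Big)^{1/2}\le n(1/\epsilon)+\sqrt{D/\log N}=o(\sqrt D).$$
The last step uses $\tau\ge N^c$. By Lemma E.1(b), it suffices to prove (9) with $G_K^S$ in place of $G_K$.

**Large $K$.** Suppose $K\ge\log^2N$. We have $\|\gamma_0^S-g^S(\tau)\|=o(\sqrt D)$. This follows from (8) together with Lemma E.3 under Assumption 4.2, and from (8) together with $\tau\to\infty$ under Assumption 4.1. Lemma B.2 thus gives $N\,\mathrm{Var}\ge\mathrm{ch}^S(0,\tau)^2-o(D)$. By Lemma E.1,
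$$G_K^S(\tau)-\mathrm{ch}^S(0,\tau)^2\le CD\log(KN)/K=o(D),$$
which proves (9).

**Small $K$.** Suppose $K<\log^2N$. Under Assumption 4.2, $\sum_{j\in S}\lambda_j\le\epsilon D(1/\epsilon)\le C\epsilon^{1-\alpha'}$. The bounds on $W_k$ therefore make the subtracted term in (6) equal to $o(\sqrt{D/N})$ under either assumption.

Next, for all $t$ and all $u\in[u_t,u_{t-1}]$,
$$\|\gamma_t^S-g^S(u)\|\le\epsilon':=3\epsilon\sqrt{|S|},\tag{10}$$
and the same holds for $t=0$, $u=\tau$. Under Assumption 4.2 this follows from (8) and Lemma E.3. Under Assumption 4.1, we have $\mathrm{Var}\le C/N$, so (6) and (4) give $\|\dot\gamma_t\|\le C/\sqrt N$. Then (8) gives $\dot p_t[j]\le N^{-c}$, and Lemma E.3 again yields (10).

Let $L=\mathrm{arc}^S(0,\tau)$, so that $L^2\le CD\log N$, and put $\vartheta=\log^{-2}N$. Inscribe a polygon in $g^S$ with vertices at the epoch endpoints $u_{kN}$ and at the points $\vartheta(1+\vartheta)^i\le\tau$, $i\ge0$. It has $O(\log^3N)$ edges.

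Every coordinate of $|g'|$ decreases. On an edge $[v,v']$, the chord is therefore at least $(v'-v)q^S(v')$, while the arc is at most $(v'-v)q^S(v)$. For $v\ge\vartheta$ we have $v'-v\le\vartheta v$. The total length lost by the polygon is thus at most
$$\vartheta+\vartheta\int_0^\tau u\,|(q^S)'(u)|\,du\le\vartheta(1+L).$$

Let $L_k$ and $\Delta_k$ be the arc length and the chord vector of $g^S$ over epoch $k$. Let $\hat L_k=\sum_{t\in\text{epoch }k}\|\dot\gamma_t^S\|$. By (10), the path $\gamma^S$ passes within $\epsilon'$ of every vertex, in order. Hence
$$\sum_k(L_k-\hat L_k)_+\le\vartheta(1+L)+C\epsilon'\log^3N,\qquad\|\Delta_k\gamma^S-\Delta_k\|\le2\epsilon'.$$
Apply Cauchy–Schwarz within each epoch in the first form of (4). Since $\epsilon$ is smaller than every power of $1/\log N$,
$$N\mathcal V(\gamma^S)\ge\sum_k\hat L_k^2+\sum_{k\ne l}\langle\Delta_k\gamma^S,\Delta_l\gamma^S\rangle\ge\sum_kL_k^2+\sum_{k\ne l}\langle\Delta_k,\Delta_l\rangle-o(D).$$
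By Lemma E.1(a), this is at least $G_K^S(\tau)-o(D)$. Together with (6), this proves (9). ∎

## C Proof of Theorem 4.1: Upper Bound

Take a minimizer in the definition of $F$, and replace it by $N^{c_2}$ if it is larger. Call the result $\tau_*$. Under Assumption 4.1 we take $c_2=1/2$. Under Assumption 4.2 we take $c_2>1/(s+\alpha)$, with $c_2<1$ for easy problems.

Since $B(N^{c_2})=o(D(N^{c_2})/N)$ and $G_K$ is nondecreasing, the objective at $\tau_*$ is $(1+o(1))F$. Hence $\tau_*\to\infty$ and $D(\tau_*)/N\le CF\le N^{-c}$. Under Assumption 4.2, also $\tau_*\ge N^c$.

Let $N_0=\lceil N/\log N\rceil$. Our schedules vanish on the last $N_0$ steps of every epoch, and we call the other steps *admissible*. Their mass satisfies $(1-o(1))\tau_*\le\tau\le\tau_*$. For easy problems they also satisfy $\eta_{\max}\le N^{-c}$.

### C.1 Step I: A Bound on the Fluctuations

Put $A=H+I/\tau$ and $\delta=\log^2N\sqrt{D(\tau)/N}$. Define
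$$\theta_t=w_t-(I-P_{t,0})w^*,\qquad\zeta_t(i)=\xi_ix_i+(x_ix_i^\top-H)P_{t-1,0}w^*.$$
Then
$$\theta_t=(I-\eta_tH)\theta_{t-1}+\eta_t\big[\zeta_t(i_t)-(X_t-H)\theta_{t-1}\big].\tag{11}$$
For almost every fixed input $x$, we have $\mathbb E\langle x,P_{t-1,0}w^*\rangle^2\le b_t^2:=CB(\tau-u_{t-1})$.

At an admissible step, more than $N_0$ indices are still unused in the current epoch. Let $H_t$ and $\bar\zeta_t$ now denote the averages of $x_ix_i^\top$ and $\zeta_t(i)$ over those indices. Independence of the samples gives $[\![\bar\zeta_t]\!]_{A^{-1}}\le\delta$. By Lemma E.4,
$$\|A^{-1/2}(H_t-H)A^{-1/2}\|\le\delta\tag{12}$$
except with probability $N^{-\omega(1)}$.

The exceptional event depends only on the inputs and the order. Conditionally on these, $\mathbb E\|\theta_t\|^2\le C\tau$ by Lemma E.2. The left side of (12) never exceeds $\tau\le N^C$. Exceptional events therefore add only $N^{-\omega(1)}$ to the bounds below, and we omit them.

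Given the target, the dataset and the past, the bracket in (11) has mean $\bar\zeta_t-(H_t-H)\theta_{t-1}$. Let $m_t$ be its centered part. Write $\theta_t=Y_t+Q_t$, where $Y_t=\sum_{r\le t}\eta_rP_{t,r}m_r$. Put $\psi=\max_t[\![\theta_t]\!]_A$. Then
$$\mathbb E\,m_t[j]^2\le M\lambda_j\big(C+\sqrt{1+\delta}\,\psi\big)^2.$$
Since $\|AP_{t,r}\|\le C/(1+u_r-u_t)$, we obtain
$$[\![Q_t]\!]_A\le C\delta(1+\psi)\log N,\qquad[\![Y_t]\!]_A\le\sqrt{M\nu_t}\,\big(C+\sqrt{1+\delta}\,\psi\big),$$
where
$$\nu_t=\sum_{r\le t}\eta_r^2\operatorname{tr}(HAP_{t,r}^2)\le\eta_{\max}\Big(\frac{\operatorname{tr}H}{2-\lambda_1}+\frac{D(\tau)}\tau\Big).$$
The last inequality uses the telescoping bound $\sum_r\eta_r\lambda_j(2-\eta_r\lambda_j)(P_{t,r})_{jj}^2\le1$.

Thus $M\nu_t\le1-c$. For easy problems this holds because $\eta_{\max}\to0$. For hard problems it holds because $M\operatorname{tr}H\le1$, $\lambda_1<1$ and $D(\tau)=o(\tau)$. Taking the maximum over $t$ gives $\psi\le C$, and hence
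$$[\![\theta_t]\!]_A\le C(\sqrt{\nu_t}+\delta\log N),\qquad[\![Q_t]\!]_A\le N^{-c},\qquad\mathbb E\,m_t[j]^2\le C\lambda_j.\tag{13}$$

### C.2 Step II: Risk Decomposition

By (11), $w_T-w^*=-P_{T,0}w^*+Z_1+Z_2-Z_3-Z_4$, where
$$Z_1=\sum_t\eta_tP_{T,t}\xi_{i_t}z_t,\qquad Z_2=\sum_t\eta_tP_{T,t}(X_t-H)P_{t-1,0}w^*,$$
$$Z_3=\sum_t\eta_tP_{T,t}(X_t-H_t)\theta_{t-1},\qquad Z_4=\sum_t\eta_tP_{T,t}(H_t-H)\theta_{t-1}.$$
Two distinct steps use the same sample with probability $1/N$ if they lie in different epochs, and never otherwise. Therefore
$$[\![Z_1-P_{T,0}w^*]\!]_H^2\le B(\tau)+\sigma^2\mathcal V(p).\tag{14}$$

Let $V=\sum_t\|\dot p_t\|^2$. The terms of $Z_3$ are martingale differences, so $[\![Z_3]\!]_H^2\le CV\psi^2$.

Given the target and the order, $Z_2$ is a sum of independent centered contributions, one for each sample. Minkowski's inequality within each contribution gives
$$[\![Z_2]\!]_H^2\le\mathbb E\sum_i\Big\|\sum_{t:i_t=i}b_t\dot p_t\Big\|^2\le\sum_tb_t^2\|\dot p_t\|^2+\frac1N\Big(\sum_tb_t\|\dot p_t\|\Big)^2.$$
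Coordinatewise, we have
$$0\le\dot p_t\le e^{\eta_t}\big(g(u_t)-g(u_{t-1})\big).\tag{15}$$
Steps with $\tau-u_{t-1}\ge\sqrt\tau$ have $b_t\le C\tau^{-c}$. The other steps cover at most a fraction $2/\sqrt\tau$ of the arc, because $q$ decreases. Using Lemma E.1(c), we conclude that
$$\sum_tb_t\|\dot p_t\|\le C\tau^{-c}\,\mathrm{arc}(0,\tau),\qquad[\![Z_2]\!]_H^2\le\sum_tb_t^2\|\dot p_t\|^2+o(F).\tag{16}$$

It remains to choose schedules for which (14) is at most $(1+o(1))F$, and for which $Z_2,Z_3,Z_4$ have second moments $o(F)$.

### C.3 Step III: Easy Problems

Take $\tau=\tau_*$ and an optimal partition in (1). Assign its intervals to the epochs in reverse order. Cut each interval into $N-2N_0$ pieces of equal arc length, and also into $N_0$ pieces of equal duration. Use the durations of the common refinement as step sizes, padded with zeros. Then $\eta_{\max}\le\tau/N_0\le N^{-c}$.

Every increment of $g$ in epoch $k$ has length at most $L_k/(N-2N_0)$, where $L_k$ is the arc length of that epoch. By (15), (4) and Lemma E.1(a),
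$$V\le\mathcal V(p)\le(1+o(1))G_K(\tau)/N.$$
So (14) is at most $(1+o(1))F$.

By (13), $\psi\le N^{-c}$. Hence $[\![Z_3]\!]_H^2=o(F)$ and $[\![Z_4]\!]_H^2\le C\delta^2\psi^2\log^2N=o(F)$. Finally, $\|\dot p_t\|\le C\,\mathrm{arc}(0,\tau)/N$, so (16) gives $[\![Z_2]\!]_H^2=o(F)$.

### C.4 Step IV: Hard Problems

Use only the first $\lfloor(1-N_0/N)\tau_*\rfloor$ admissible steps. There are enough of them because $\tau_*\le KN$. Put $U=\tau_*/\log^2N$, and define their sizes backwards in time by
$$\eta_t=\min\{1,(1+u_t)/U\}.$$
Only $O(U\log U)$ of these steps are smaller than one, so $\tau\sim\tau_*$. Convexity gives $|B'(\tau)|\le2B(\tau/2)/\tau$, and hence $B(\tau)\sim B(\tau_*)$.

For $r\le t$, write $v=u_r-u_t$. Then $\eta_r\le u_t/U+\min\{1,(1+v)/U\}$, and Lemma E.1(d) gives $\operatorname{tr}(HAP_{t,r}^2)\le C(1+v)^{\alpha'-2}$. Comparison with an integral yields
$$\nu_t\le C\big(U^{\alpha'-1}+u_t/U\big).\tag{17}$$
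In particular $V\le\nu_T=o(\tau^{-s})=o(F)$, which controls $Z_2$ and $Z_3$. By (4) and Lemma E.3, $\mathcal V(p)\le V+(\mathrm{ch}(0,\tau)+1)^2/N$. So (14) is at most $(1+o(1))F$.

To finish, we show that $[\![Z_4]\!]_A\le\delta N^{-c}$, whose square is $o(F)$. Let $\ell=\lceil N^{c_3}\rceil$, with $c_3>0$ so small that $\ell^2\delta\le1$ and $\ell^3\le\min\{U,N\}$. Split the admissible steps of each epoch into consecutive blocks of between $\ell$ and $2\ell$ steps. Call a block *early* if all its step sizes are at least $\ell^{-1/2}$.

In any other block, $u_{t-1}\le U\ell^{-1/2}+2\ell$. Then $[\![\theta_{t-1}]\!]_A\le N^{-c}$ by (13) and (17). By (12), these blocks together contribute at most $C\delta N^{-c}\log N$.

Now let $J$ be an early block, with first step $t_0$ and total step mass $\mu\ge\sqrt\ell$. Throughout $J$ we have $u_t\asymp u:=u_{t_0}\ge\ell^2$. Put
$$\Lambda_t=AP_{T,t}\cdot A^{-1/2}(H_t-H)A^{-1/2}.$$
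Removing one sample changes the second factor by at most $MD(\tau)/N_0\le\delta^2$. The first factor has norm at most $C/u$ and varies by at most $C\ell/u^2$ over $J$. Hence
$$\|\Lambda_{t_0}\|\le C\delta/u,\qquad\|\Lambda_t-\Lambda_{t_0}\|\le C\delta/(\ell u).$$
The contribution of $J$ to $[\![Z_4]\!]_A$ is therefore at most
$$\frac{C\delta}u\Big(\Big[\!\!\Big[\sum_{t\in J}\eta_t\theta_{t-1}\Big]\!\!\Big]_A+\frac\mu\ell\Big).\tag{18}$$

The part $Q$ of $\theta$ contributes at most $\mu N^{-c}$ inside the parentheses. For the part $Y$, write
$$\sum_{t\in J}\eta_tY_{t-1}[j]=\sum_r\eta_rk_rm_r[j],\qquad k_r=\sum_{t\in J,\ t>r}\eta_t(P_{t-1,r})_{jj}.$$
Telescoping gives $k_r\le\min\{\mu,1/\lambda_j\}$ and $\sum_r\eta_rk_r\le2\mu/(\lambda_j+1/\tau)$. By martingale orthogonality and (13),
$$\Big[\!\!\Big[\sum_{t\in J}\eta_tY_{t-1}\Big]\!\!\Big]_A^2\le C\mu D(\mu)\le C\mu^{1+\alpha'}\le\mu^2N^{-c}.$$
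So (18) is at most $C\delta N^{-c}\mu/u$. The ratios $\mu/u$ sum to $O(\log N)$ over the early blocks. This completes the proof of Theorem 4.1. ∎

## D Proofs for the Effective Reuse Rate

Zero steps are allowed, so $\mathcal R^*(1,N')$ is nonincreasing in $N'$. We use the following consequence. If $\mathcal R^*(1,N')\sim C(N')^{-b}$ with $b>0$, and $\mathcal R^*(K,N)\sim C\hat N^{-b}$ with $\hat N\to\infty$, then $E(K,N)\sim\hat N/N$.

### D.1 Proof of Theorem 4.2

The limit follows from Theorem 4.1 and Lemma E.1(e). The weak inequalities in (2) follow from Lemma E.1(a). The equality $G_K=G_1/K$ would require equal arcs with orthogonal chords. This is impossible for $K\ge2$, because nonzero chords have positive coordinates.

Since $\mathrm{ch}(0,\infty)^2=d$, the formula for $\mathcal E(\infty)$ follows. Let $m(u)=\max_{\lambda\in[\lambda_d,\lambda_1]}\lambda e^{-\lambda u}$. Splitting the integral at $1/\lambda_1$ and $1/\lambda_d$ gives $\int_0^\infty m=1+e^{-1}\log\kappa$. Since $q^2\le m\sum_j\lambda_je^{-\lambda_ju}$, Cauchy–Schwarz gives $(\int q)^2\le d\int m$, which is the upper bound.

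For $\lambda_j=2^{-j}$, we have $q(u)\ge c/u$ on $[2,2^d]$ with an absolute constant $c$. Hence $\mathcal E(\infty)$ has order $d\asymp\log\kappa$.

Finally, let $\mathsf t=g'/q$ be the unit tangent. On any interval $J$,
$$\mathrm{arc}^2-\mathrm{ch}^2=\frac12\iint_{J\times J}\|\mathsf t(u)-\mathsf t(v)\|^2q(u)q(v)\,du\,dv.$$
The derivative of $\mathsf t$ decays exponentially, so $\mathsf t$ has finite total variation. We can therefore cut $[0,\infty]$ into $K$ intervals on each of which both the arc length and the variation of $\mathsf t$ are $O(1/K)$. This gives $G_K-G_\infty\le CK^{-3}$.

If $\kappa>1$, then $\mathsf t[1]/\mathsf t[d]=\kappa e^{-(\lambda_1-\lambda_d)u}$, so $\|\mathsf t(u)-\mathsf t(v)\|\ge c|u-v|$ on $[0,1]$. Every partition into intervals $J_k$ thus costs at least $c\sum_k|J_k\cap[0,1]|^4\ge cK^{-3}$. ∎

### D.2 Proof of Theorem 5.1

We have
$$\mathrm{ch}(u,v)^2=2\phi(u+v)-\phi(2u)-\phi(2v),\qquad q(u)^2=-\phi''(2u).$$
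The monotone density theorem gives $q(u)^2\sim\phi_0\alpha(1-\alpha)(2u)^{\alpha-2}$. After division by $\phi_0(2\tau)^\alpha$, the squared arc and chord of $[\tau u,\tau v]$ therefore converge to (3), uniformly in $u,v\in[0,1]$. Hence
$$G_K(\tau)\sim\phi_0(2\tau)^\alpha\bar G_K$$
for each $K$. The convergence is uniform in $K$, because $0\le G_K-G_\infty\le G_1/K$. Note that $\bar G_1=a-1$ and $\bar G_\infty=2^{1-\alpha}-1$.

If $s+\alpha>1$, the minimizer in $F$ has order $N^{1/(s+\alpha)}=o(N)$. So $F\sim C(\bar G_K/N)^{s/(s+\alpha)}$, and $E(K,N)\to\bar G_1/\bar G_K$. The quantities (3) are the arcs and chords of the curve $u\mapsto e^{-\lambda u}$ in $L^2(c\lambda^{-\alpha-1}d\lambda)$. Thus (2) follows as in Section D.1.

If $s+\alpha<1$, then for $\tau\le KN$,
$$\frac{G_K(\tau)-G_\infty(\tau)}N\le C\tau^{\alpha-1}=o(B(\tau)).$$
Consequently
$$F\sim\min_{\tau\le KN}\Big\{B_0\tau^{-s}+\sigma^2\phi_0(2-2^\alpha)\frac{\tau^\alpha}N\Big\}=B_0(kN)^{-s}\Big(1+as\,(k/K_N)^{s+\alpha}\Big).$$
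In particular $F(1,N')\sim B_0(N')^{-s}$, and the formula follows. ∎

### D.3 Proof of Theorem 5.2

Here $q(u)\asymp1/(1+u)$ and $D(\tau)\asymp\log\tau$. Lemma E.1 gives $G_K(\tau)\asymp\log\tau+K^{-1}\log^2\tau$. The minimizer in $F$ is at least $N^c$, and the choice $\tau=N$ has bias $o(1/N)$. Thus
$$F\asymp\frac{\log^2N}{N\min\{K,\log N\}}.$$
Comparing with $F(1,N')\asymp(\log^2N')/N'$ proves the claim. ∎

## E Additional Technical Lemmas

**Lemma E.1.**

(a) For a partition with arc lengths $L_k$ and chord vectors $\Delta_k=g(v_{k-1})-g(v_k)$, the expression in (1) equals $\sum_kL_k^2+\sum_{k\ne l}\langle\Delta_k,\Delta_l\rangle$. The function $G_K$ is nondecreasing, and
$$\max\{\mathrm{ch}(0,\tau)^2,\ G_1/K\}\le G_K\le\mathrm{ch}(0,\tau)^2+G_1/K.$$

(b) We have $\sqrt{G_K(\tau)}\le\sqrt{G_K^S(\tau)}+\mathrm{arc}^{S^c}(0,\tau)$. Under Assumption 4.1, $G_K(\tau)\to G_K(\infty)$ uniformly in $K$.

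(c) For $\tau\ge2$, $\mathrm{ch}(0,\tau)^2\asymp D(\tau)$ and $\mathrm{arc}(0,\tau)^2\le CD(\tau)\log\tau$.

(d) Under Assumption 4.2, $D(u)\asymp n(u)$ for large $u$, and $B(u)\asymp(1+u)^{-s}$. For $m=1,2$, $\operatorname{tr}(H^me^{-uH})\le C(1+u)^{\alpha'-m}$.

(e) For some $c_0\in(0,1)$ and all large $N$, $F\le N^{-c_0}$. Under Assumption 4.1, $F\sim\sigma^2G_K(\infty)/N$.

*Proof.* (a) Expand $\|\sum_k\Delta_k\|^2$. All $\Delta_k$ have nonnegative coordinates. This gives $G_K\ge G_1/K$, and shows that truncating a partition decreases every term. The other lower bound holds because arcs are at least as long as chords. The upper bound follows by choosing equal arcs.

(b) Use (a) with $L_k\le L_k^S+L_k^{S^c}$ and $\langle\Delta_k^{S^c},\Delta_l^{S^c}\rangle\le L_k^{S^c}L_l^{S^c}$. For the second claim, extending the last interval to infinity adds at most $2\,\mathrm{arc}(0,\infty)\,\mathrm{arc}(\tau,\infty)$.

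(d) These estimates follow from
$$D(u)=\int_0^1n(u/z)\,dz,\qquad B(u)=\int_0^\infty2ue^{-2uz}\sum_{\lambda_j\le z}\beta_j\,dz,\qquad z^me^{-z}\le\min\{1,z\}.$$

(c) We have $(1-e^{-1})^2n(\tau)\le\mathrm{ch}(0,\tau)^2\le D(\tau)$. With (d), this gives the first claim, which is immediate in finite dimension. For the second, Cauchy–Schwarz gives
$$\mathrm{arc}(0,\tau)^2\le\log(1+\tau)\int_0^\tau(1+u)q(u)^2\,du\le CD(\tau)\log\tau.$$

(e) Both upper bounds follow by taking $\tau=\sqrt N$. Since $F\to0$ and $w^*\ne0$, the minimizer tends to infinity, and (b) gives the matching lower bound. ∎

The next inequality is the $H^\infty$ property of least-mean-squares updates (Hassibi et al., 1996).

**Lemma E.2.** If $w'=w+\eta(y-\langle x,w\rangle)x$ with $\eta\ge0$ and $\eta\|x\|^2\le1$, then
$$\|w'\|^2+\eta\langle x,w\rangle^2\le\|w\|^2+\eta y^2.$$
Consequently, if $h_t=\Phi_{T,t}^\top e$ for a unit vector $e$, then $\|h_0\|^2+\sum_t\eta_t\langle z_t,h_t\rangle^2\le1$. Moreover, $\sum_t\eta_t\|\Phi_{T,t}z_t\|^2\le4MD(\tau)$.

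*Proof.* With $\hat y=\langle x,w\rangle$,
$$\|w'\|^2-\|w\|^2\le\eta\big[2\hat y(y-\hat y)+(y-\hat y)^2\big]=\eta(y^2-\hat y^2).$$
Summing backwards in time with $y=0$ gives the second claim. For $e=\mathbf e_j$, the vector $h_t-\mathbf e_j$ starts at zero and is updated with labels $-z_t[j]$. So $\sum_t\eta_t\langle z_t,h_t-\mathbf e_j\rangle^2\le M\lambda_j\tau$, and therefore $\sum_t\eta_t\langle z_t,h_t\rangle^2\le\min\{1,4M\lambda_j\tau\}$. Summing over $j$ gives the last claim, since $M\ge1$. ∎

**Lemma E.3.** For all $t$ and $j$, $\ 0\le e^{-\lambda_ju_t}-p_t[j]\le\max_r\dot p_r[j]\le\lambda_j$.

*Proof.* Put $c_r=\eta_r\lambda_j$, so that $\dot p_r[j]=c_rp_r[j]$. The difference equals
$$\sum_{r>t}e^{-(c_{t+1}+\dots+c_{r-1})}\,(e^{-c_r}-1+c_r)\,p_r[j].$$
Use $0\le e^{-z}-1+z\le z(1-e^{-z})$ and telescope. ∎

**Lemma E.4.** Let $\tau\ge2$ and $A=H+I/\tau$. Let $\hat H$ be the average of $xx^\top$ over $m$ independent inputs. For $0<\delta\le1$,
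$$\Pr\big(\|A^{-1/2}(\hat H-H)A^{-1/2}\|>\delta\big)\le CD(\tau)\exp\big(-cm\delta^2/D(\tau)\big).$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). It states that for independent centered symmetric matrices $Y_i$ with $\|Y_i\|\le L$ and $\sum_i\mathbb EY_i^2\preceq\Sigma$, and for $\delta\ge\|\Sigma\|^{1/2}+L/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge\delta\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{\delta^2/2}{\|\Sigma\|+L\delta/3}\Big).$$
Take $Y_i=\pm A^{-1/2}(x_ix_i^\top-H)A^{-1/2}/m$. Since $x^\top A^{-1}x\le MD(\tau)$, we may use $L=MD(\tau)/m$ and $\Sigma=LA^{-1}H$. Here $\operatorname{tr}\Sigma/\|\Sigma\|\le CD(\tau)$. If the condition on $\delta$ fails, the claimed bound is trivial for large $C$. The infinite-dimensional case follows by truncating to the first $d$ coordinates and letting $d\to\infty$. ∎
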